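# Local Search for Clustering Needs No Seeding: (1+ε)k Sampled Swaps from Any Start

Claude

*Autonomous unpublished manuscript*

## Abstract

The local search algorithm LS++ repeatedly samples a point with probability proportional to its current cost and makes the best swap for it. Its known constant-factor guarantees either start from $k$-means++ seeding or take $O(k\log(\varphi_0/OPT))$ steps, where $\varphi_0$ is the initial cost. We show that neither the seeding nor the logarithm is needed. For $k$-means and $k$-median in any metric space, from any $k$ initial centers and for any $\epsilon\in(0,1]$, LS++ reaches a $\mathrm{poly}(1/\epsilon)$-approximation in $\lceil(1+\epsilon)k\rceil$ steps with probability at least $1-e^{-\epsilon k}$. There is no assumption on the data, and $k-1$ steps do not guarantee any finite ratio. For fixed $\epsilon$, a constant ratio is retained if the sampling probabilities are inflated by a constant factor and the swaps are chosen with a sufficiently small relative error of order $1/k$. We also prove that $O(k)$ steps from any start give a constant ratio, with probability $1-e^{-\Omega(k)}$, whenever each step is at least as good as both the sampled swap and one Lloyd iteration. This covers FLS++, whose previous bound was $O(k\log\log k)$ steps after seeding.

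## 1 Introduction

Distance-based sampling underlies many fast algorithms for $k$-means and $k$-median. The $k$-means++ method [2] draws $k$ centers, each with probability proportional to its current cost, and has expected ratio $O(\log k)$. Drawing and keeping $(1+\epsilon)k$ centers gives a constant ratio [1, 19, 16, 14].

Lattanzi and Sohler [15] obtained a constant ratio with exactly $k$ centers. After $k$-means++ they run $O(k\log\log k)$ steps of LS++, each of which samples one point and evicts the least useful center. Choo et al. [5] reduced this to $\epsilon k$ steps after seeding. Beretta et al. [4] improved the ratio, and Conrads et al. [6] combined the swaps with Lloyd iterations in their algorithm FLS++.

Once swaps become cheap, seeding is itself a bottleneck. Huang et al. [11] use adaptive sampling and bandit strategies to perform swaps in sublinear time, and they start from random centers. Their step count therefore contains a factor $\log(n\Delta)$, where $n$ is the data size and $\Delta$ is the aspect ratio. Their experiments, however, run a fixed 400 steps for $k\le100$, whatever the data size. This suggests a basic question: how long does sampled local search take to forget its initialization?

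The standard analysis cannot answer it. That analysis shows that a step lowers the cost by a factor $1-\Omega(1/k)$, which is tight even at arbitrarily large ratios (Section 5). The counting argument for seeding also fails, because an optimal cluster that has received a center can lose it later. Choo et al. control such evictions only after seeding has already settled most clusters. From an arbitrary start, all $k$ centers may need replacing, and the cost may pass through any number of scales along the way.

### 1.1 Our Contribution

We show that almost no well-placed sample is evicted before the ratio becomes constant. The results hold for the sum $\varphi$ of $z$-th powers of distances, for any fixed $z\ge1$ and in any metric space. Thus $z=1$ is $k$-median and $z=2$ is $k$-means. We write $C_s$ for the centers after $s$ steps, $OPT_j$ for the optimal cost with $j$ centers, and $A$ for constants that depend only on $z$.

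**Theorem 1.** *Run LS++ from any $k$ centers. For all integers $1\le j\le k$ and $t\ge0$, with probability at least $1-e^{-(t+1)}$,*
$$\varphi(C_{j+t})\le A\Big(1+\frac{j}{t+1}\Big)^{6z}OPT_j .$$
*If $t\ge72z$, the same bound holds for $E[\varphi(C_{j+t})]$.*

Taking $j=k$ and $t=\lceil\epsilon k\rceil$ gives the statement in the abstract. Theorem 1 follows from a version that allows errors. Call a run of $N$ steps *$(\kappa,\epsilon)$-accurate*, where $\kappa\ge1$, if each step satisfies two conditions:

- Given the past, each point is sampled with at most $\kappa$ times its LS++ probability.
- After the sample is inserted, one center is evicted, and the resulting cost is within a factor $1+\epsilon^4/N$ of that of the best eviction.

The errors may be adversarial, and the cost may increase. For fixed $\epsilon$ and $N=O(k)$, the required accuracy has the same order $1/k$ as in the bandit evaluation of [11].

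**Theorem 2.** *Let $1\le j\le k$, $t\ge0$, $N=j+t$ and $\epsilon>0$. Every $(\kappa,\epsilon)$-accurate run from any $k$ centers satisfies*
$$\Pr\big[\varphi(C_N)>\epsilon^{-6z}OPT_j\big]\le\Big(\frac{A\kappa\epsilon N}{t+1}\Big)^{(t+1)/6}.$$

The third result allows all centers to move. Let $\psi(C)$ be the cost of the nearest-center partition of $C$ when every part is given its optimal center. For Euclidean $k$-means, this is the centroid update of Lloyd's algorithm.

**Theorem 3.** *Start from any $k$ centers. In step $s$, sample $x_s$ so that each point has at least half its LS++ probability. Then move to any $k$ centers whose cost is at most both $\psi(C_{s-1})$ and the cost of the LS++ swap for $x_s$. For every $N\ge Ak$, we have $\varphi(C_N)\le A\cdot OPT_k$ with probability at least $1-e^{-N/A}$.*

Table 1: Guarantees for Euclidean $k$-means. The sample count includes seeding.

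| Algorithm | Ref | Start | Sampled points | Ratio |
|---|---|---|---|---|
| LS++ | [15] | $k$-means++ | $O(k\log\log k)$ | $O(1)$ |
| LS++ | [5], large $k$ | $k$-means++ | $(1+\epsilon)k$ | $O(\epsilon^{-3})$ |
| LS++ | one-step bound of [15] | arbitrary | $O(k\log(\varphi_0/OPT))$ | $O(1)$ |
| LS++ | This paper | arbitrary | $\lceil(1+\epsilon)k\rceil$ | $O(\epsilon^{-12})$ |
| FLS++ | [6] | $k$-means++ | $O(k\log\log k)$ | $O(1)$ |
| FLS++ | This paper | arbitrary | $O(k)$ | $O(1)$ |

Several ingredients come from earlier work. Sampling from cluster cores follows [1], and Lemma 2 adapts the capture argument of [3, 13, 9, 15]. The clock in Section 3 is a discrete relative of the exponential clocks of [16]. Its inverse acts as a facility price, as in [17, 18]. Our counting of scales uses the farthest-first order [8] and is related to compressed net-trees [10]. The new parts are a budget for premature samples that survives arbitrary deletions (Lemma 4) and the charging of evictions (Lemmas 5 and 7).

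## 2 Preliminary

Let $P$ be a finite multiset in a metric space $(X,\delta)$. Put $\varphi(Q,C)=\sum_{p\in Q}\delta(p,C)^z$ and $\varphi(C)=\varphi(P,C)$. Center sets are multisets in $X$. We assume that optimal centers exist, as they do in finite and Euclidean spaces. The notation $f\lesssim g$ hides a factor depending only on $z$. A *dyadic* number is an integer power of 2.

Fix an optimal solution $O$ with at most $j$ centers, and write $OPT=OPT_j$. After unused centers are dropped, its clusters $P_i$, $i\in I$, are nonempty and have distinct centers $o_i$. Let $n_i=|P_i|$, let $e(p)=\delta(p,O)$, and let $\mathrm{opt}_i=\sum_{p\in P_i}e(p)^z$.

The analysis has two parameters, $\beta\ge2$ and $\Lambda\ge24$. The *core* of cluster $i$ is
$$Q_i=\{p\in P_i:e(p)\le b_i\},\qquad b_i=\beta(\mathrm{opt}_i/n_i)^{1/z}.$$
Markov's inequality gives $|P_i\setminus Q_i|\le\beta^{-z}n_i\le n_i/2$.

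For a center set $C$, put $D_i=\delta(o_i,C)$, and call $m_i=n_iD_i^z$ the *load* of cluster $i$. By the triangle inequality,
$$\varphi(P_i,C)\lesssim\mathrm{opt}_i+m_i,\qquad\sum_im_i\lesssim OPT+\varphi(C).\tag{1}$$
Cluster $i$ is *far* if $D_i>0$ and $D_i\ge100\Lambda b_i$. In that case $D_i/2\le\delta(p,C)\le2D_i$ for all $p\in Q_i$. Otherwise $m_i\lesssim(\Lambda\beta)^z\mathrm{opt}_i$.

Define a metric on $I$ by $\tilde\delta(i,h)=\delta(o_i,o_h)+b_i+b_h$ for $i\ne h$. Let $B(i,r)$ be its closed ball of radius $r$ around $i$, and let $w(i,r)=\sum_{h\in B(i,r)}n_h$.

In a farthest-first order of a finite metric space, let $\gamma(y)$ be the distance from $y$ to its predecessors, with $\gamma=\infty$ for the first point. These values are nonincreasing, and they have two standard properties.

- **(G1)** For $r>0$, every point is within distance $r$ of a point with $\gamma>r$.
- **(G2)** Distinct points $y,y'$ are at distance at least $\min\{\gamma(y),\gamma(y')\}$.

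## 3 The Unseeded LS++ Algorithm

Algorithm 1 is the local search of [15] without its seeding stage.

---

**Algorithm 1** LS++$(P,C_0,N)$

**Input:** A dataset $P$, any $k$ centers $C_0$, and a number $N$ of steps.
**Output:** A set of $k$ centers.

1. For $s=1,\dots,N$:
   - If $\varphi(C_{s-1})=0$, stop and keep these centers.
   - Sample $x_s\in P$ with probability $\delta(x_s,C_{s-1})^z/\varphi(C_{s-1})$, and set $C_s^+=C_{s-1}+x_s$.
   - Set $C_s=C_s^+-c$, where $c\in C_s^+$ minimizes $\varphi(C_s^+-c)$. The choice $c=x_s$ is allowed.
2. Return $C_N$.

---

Write $\varphi_s=\varphi(C_s)$. The *gain* of step $s$ is $g_s=\varphi_{s-1}-\varphi(C_s^+)$, and its *loss* is $\ell_s=\varphi_s-\varphi(C_s^+)$. Let $\ell_s^*\le g_s$ be the smallest possible loss. We measure time by the *clock*
$$T_s=\sum_{q=1}^s\frac1{\varphi_{q-1}}.$$
Exchanging the order of summation gives
$$\sum_{s=1}^NT_s(\varphi_{s-1}-\varphi_s)=\sum_{q=1}^N\frac{\varphi_{q-1}-\varphi_N}{\varphi_{q-1}}\le N.\tag{2}$$

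The analysis treats $1/T_s$ as the current price of a center. By (2), few steps improve the cost by much more than the price. We will see that few samples are worth much less than the price, while typical evictions cost far less than it. Since the price only falls, a typical sample can be evicted only after a later sample lands close to it. Section 3.2 bounds how often that happens.

### 3.1 Gains, Losses and Premature Samples

The first lemma bounds the worth of a core point from below. The proofs for this subsection are in Appendix A.

**Lemma 1.** *If $x\in Q_i$, $r\ge b_i$ and $\delta(x,S)\ge u\ge6r$, then $\varphi(S)-\varphi(S+x)\gtrsim w(i,r)u^z$.*

In particular, if $i$ is far from $C$ and $x\in Q_i$, then
$$\varphi(C)-\varphi(C+x)\gtrsim w(i,D_i/12)D_i^z\ge m_i.\tag{3}$$

A far cluster $i$ is *$\eta$-blocked* if, for some $x\in Q_i$, every eviction from $C+x$ raises the cost by more than $\eta(\varphi(C)-\varphi(C+x))$.

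**Lemma 2.** *If $\varphi(C)>OPT$, the $\eta$-blocked clusters have total load $\lesssim\eta^{-1}(OPT/\varphi(C))^{1/z}\varphi(C)$.*

Next we group clusters that look alike at a given scale. For each dyadic $\rho$, put $\hat\rho=\rho/(40\Lambda)$. Fix a maximal subset of $O$ with pairwise distances greater than $\hat\rho$, and assign each $o_i$ to a nearest point $a$ of that subset. The *cell* $(a,\rho)$ consists of the indices $i$ assigned to $a$ that have $b_i\le\hat\rho$. Its *value* is $v=\rho^z\sum_{i\in(a,\rho)}n_i$. Cells do not depend on the run.

A far cluster $i$ lies in a unique cell with $\rho\le D_i<2\rho$, called its *current cell*. This cell has $\tilde\delta$-diameter at most $4\hat\rho$, so its value satisfies
$$v\le w\big(i,D_i/(10\Lambda)\big)D_i^z.\tag{4}$$
For a finite set $Y$ with $O\subseteq Y\subseteq X$, call $(a,\rho)$ *$Y$-active* if $\hat\rho\le\delta(a,y)\le10\rho$ for some $y\in Y$.

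**Lemma 3.** *The number of $Y$-active cells, over all scales, is $O(|Y|\log\Lambda)$.*

**Lemma 4.** *Take any sequence of center sets with positive costs, and let $\theta>0$. Let $E_s$ be the total load of the clusters that are far from $C_{s-1}$ and whose current cell is $Y$-active with $T_sv<\theta$. Then*
$$\sum_sE_s/\varphi_{s-1}\lesssim\theta|Y|\log\Lambda.$$

Lemma 4 is deterministic, so $Y$ may be chosen after the run.

### 3.2 Regular Steps and Their Evictions

Consider a $(\kappa,\epsilon)$-accurate run of $N=j+t$ steps, where $\epsilon$ is below a sufficiently small constant depending on $z$. Set
$$\beta^z=\epsilon^{-1},\qquad\Lambda^z=\epsilon^{-5/2},\qquad\theta=\epsilon^{5/4},\qquad R=\epsilon^{-6z}.$$
Step $s$ is *live* if $\varphi_0,\dots,\varphi_{s-1}$ all exceed $R\cdot OPT/2$.

A sample is at risk when its surroundings are much lighter than a nearby group of clusters. Say that $i$ is *thin at $\sigma$* if $w(i,\sigma/20)\le\epsilon^2w(i,3\sigma)$. Fix a farthest-first order of $(I,\tilde\delta)$, and define
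$$Z(i,\sigma,D)=\{a\in I:\ \sigma/40<\gamma(a)\le80D/\Lambda,\ \ \tilde\delta(i,a)\le400\gamma(a)\}.$$
This set records the clusters that branch off near $i$ between the scales $\sigma$ and $D/\Lambda$. With respect to a center set $C$, we single out two kinds of cluster.

- A far cluster $i$ is *fragile* if, for some dyadic $\sigma\le2D_i/\Lambda$, it is thin at $\sigma$ and $|Z(i,\sigma,D_i)|\le1/\epsilon$.
- A cluster $h$ is *shadowed* if some $i$ satisfies $\tilde\delta(i,h)\le30b_i$, $D_h\le30b_i$ and $n_i>\epsilon^2w(i,30b_i)$.

**Lemma 5.** *The fragile clusters have total load $\lesssim\epsilon\sum_im_i$.*

A live step $s$ with $x_s\in P_i$ is *regular* if the following hold with respect to $C_{s-1}$.

- **(R1)** Cluster $i$ is far and $x_s\in Q_i$.
- **(R2)** Cluster $i$ is not $\epsilon^5$-blocked.
- **(R3)** The current cell of $i$ satisfies $T_sv\ge\theta$.
- **(R4)** Cluster $i$ is neither fragile nor shadowed.
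- **(R5)** $T_sg_s\le1/\epsilon$.

**Lemma 6.** *Let $p_s$ be the probability, given the past, that step $s$ is live and violates one of (R1)–(R4). Along every run, $\sum_sp_s\lesssim\kappa\epsilon N$. If all steps are live, at most $4\epsilon N$ of them violate (R5) alone.*

**Lemma 7.** *If all $N$ steps are live and $M$ of them are irregular, then at most $2M+\epsilon j$ of the points inserted at regular steps are evicted during the run.*

At most one regular sample from each optimal cluster can be present at a time. Lemmas 6 and 7 therefore prevent a run from staying live for much more than $j$ steps. Appendix B gives the proofs of Lemmas 5–7 and of Theorems 1 and 2.

## 4 Extension to Swaps with Lloyd Iterations

When centers move, we cannot follow individual samples. Instead we show that recentering removes the cost of groups of clusters that are isolated at their current scale. For a center set $C$, let
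$$\xi_i=\max\{\delta(o_i,o_h):h\in I,\ \delta(o_i,o_h)\le4D_i\}.$$

**Lemma 8.** *Every center set $C$ satisfies $\psi(C)\lesssim OPT+\sum_in_i\xi_i^z$.*

This lets us apply Lemmas 3 and 4 with $Y=O$, so that only $O(k)$ cells matter however the centers move. Appendix C proves Lemma 8 and Theorem 3.

FLS++ [6] performs one Lloyd update on the current centers and one on each candidate swap, and it keeps the cheapest resulting partition. It therefore satisfies the hypothesis of Theorem 3. So does the method that follows each LS++ swap by running Lloyd's algorithm to a fixed point, from its second step on, because $\psi=\varphi$ at a fixed point.

## 5 Limits of the Results

Two examples with $k\ge2$ and $OPT_k=0$ show what cannot be improved.

**At least $k$ steps are needed.** Put points at $10,20,\dots,10k$ on the line, with an initial center at distance 1 to the right of each. After $k-1$ swaps some point still has positive cost.

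The same example shows that the condition on $\psi$ in Theorem 3 cannot be dropped. After each swap, move the centers so that all $k$ offsets are equal and the cost is unchanged. The cost then falls by exactly the factor $1-1/k$ per step and never reaches zero.

**The eviction rule matters.** The algorithms of [7, 11] consider only two evictions: the center nearest to the sample and one random other center. Let $P$ be the $k$ vertices of a unit simplex. Start with one center on a vertex and $k-1$ centers at distance more than 2 from $P$. The nearest center is always on a vertex, so only the random candidate can remove a distant center. With $u$ distant centers left, this has probability at most $u/(k-1)$. That rule therefore needs $\Omega(k\log k)$ expected steps to reach any finite ratio.

## 6 Conclusion and Limitations

For every fixed $\epsilon>0$, sampled local search reaches a constant ratio within $\lceil(1+\epsilon)k\rceil$ steps from any start, with probability at least $1-e^{-\epsilon k}$. The bound does not involve the data size, the dimension, the aspect ratio or the initial cost. It applies equally to random centers and to centers inherited from an earlier version of the data.

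We have not optimized the constants or the exponent $6z$. For a seeded start, [5] has a better dependence on $\epsilon$. We do not know whether an arbitrary start admits the $O(\log(1/\epsilon))$ ratio that holds when all samples are kept [16]. Our results concern the number of steps, and they do not improve the almost-linear running time of [12].

# Technical Appendices

## A Gains, Losses and Premature Samples

*Proof of Lemma 1.* The cores of the clusters in $B(i,r)$ contain at least $w(i,r)/2$ points. Each is within $2r\le u/3$ of $x$, and hence at least $2u/3$ from $S$. Adding $x$ saves at least $(u/3)^z$ on each of them. □

*Proof of Lemma 2.* Write $\varphi=\varphi(C)$. Let $\pi(i)$ and $c(p)$ be centers of $C$ nearest to $o_i$ and $p$. For $p\in P_h$, put $\Delta_p=\delta(p,\pi(h))^z-\delta(p,C)^z\ge0$. Since $\delta(p,\pi(h))\le\delta(p,C)+2e(p)$, Minkowski's inequality gives
$$\sum_p\Delta_p\le(\varphi^{1/z}+2\,OPT^{1/z})^z-\varphi\lesssim(OPT/\varphi)^{1/z}\varphi.$$

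We choose a center $c_i$ for each cluster. If no other index has the same image under $\pi$ as $i$, let $c_i=\pi(i)$. Suppose that $f$ indices remain. They have at most $f/2$ images, and $|C|\ge|I|$, so at least $f/2$ centers lie outside the image of $\pi$. Assign these centers to the remaining indices, using each at most twice. In both cases $\pi(h)\ne c_i$ for all $h\ne i$.

Let $i$ be far and $x\in Q_i$, and evict $c_i$ from $C+x$. Only points with $c(p)=c_i$ and $\delta(p,C)<\delta(p,x)$ are affected. If such a point lies outside $P_i$, its cost rises by at most $\Delta_p$. If it lies in $P_i$, then $D_i-e(p)<e(p)+b_i$. This gives $e(p)\ge b_i$, and so $\delta(p,x)\le2e(p)$. The loss is therefore at most
$$\lambda_i=2^z\mathrm{opt}_i+\sum_{p:\,c(p)=c_i}\Delta_p,\qquad\text{and}\qquad\sum_i\lambda_i\lesssim(OPT/\varphi)^{1/z}\varphi.$$
By (3), a blocked cluster has $\eta m_i\lesssim\lambda_i$. Summing over the blocked clusters proves the lemma. □

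*Proof of Lemma 3.* Take a farthest-first order of $(Y,\delta)$, and put $Y_\rho=\{y:\hat\rho/3<\gamma(y)\le22\rho\}$. Each point lies in $O(\log\Lambda)$ of these sets. It suffices to show that at most $2|Y_\rho|$ cells of scale $\rho$ are active.

Let $y$ make $(a,\rho)$ active. By (G1), there are points $a',y'$ with $\gamma>\hat\rho/3$ within distance $\hat\rho/3$ of $a$ and $y$, respectively. Then $a'\ne y'$ and $\delta(a',y')\le11\rho$. The map $a\mapsto a'$ is injective, because the points $a$ are more than $\hat\rho$ apart. Hence at most $|Y_\rho|$ cells have $a'\in Y_\rho$.

For every other cell, $\gamma(a')>22\rho$, so (G2) gives $y'\in Y_\rho$. Two such cells cannot share $y'$. Otherwise their points $a'$ would be within $22\rho$ of each other, contrary to (G2). □

*Proof of Lemma 4.* Fix an active cell of value $v>0$. At any step, the far clusters having it as their current cell have load at most $2^zv$. The steps with $T_sv<\theta$ form an initial segment, on which $\sum_s1/\varphi_{s-1}<\theta/v$. The cell thus contributes at most $2^z\theta$ to the sum. Now apply Lemma 3. □

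## B Regular Steps and Their Evictions

In an accurate run, the cost grows by a factor of at most $(1+\epsilon^4/N)^N\le2$ over any interval. Hence $T_s\varphi_{s-1}\le2N$. Since $\ell_s\le\ell_s^*+\epsilon^4\varphi_{s-1}/N$, we obtain
$$T_s\ell_s\le T_s\ell_s^*+2\epsilon^4.\tag{5}$$
Together with (R1), (R2) and (R5), this gives
$$T_s\ell_s\le3\epsilon^4\quad\text{at every regular step.}\tag{6}$$

### B.1 Most Steps Are Regular

*Proof of Lemma 5.* For each fragile $i$, fix a scale $\sigma$ as in the definition. By (G1), also fix $a\in I$ with $\gamma(a)>\sigma/40$ and $\tilde\delta(i,a)\le\sigma/40$. Group the fragile clusters into classes according to $(a,\sigma)$, and choose a representative $i$ for each class. The class lies in $B(i,\sigma/20)$. Call $B(i,3\sigma)$ its *neighborhood*.

Every $h$ in the neighborhood has $|D_h-D_i|\le3\sigma\le D_i/4$. By thinness, the load of the class is at most $2^z\epsilon^2$ times the load of its neighborhood. It remains to show that any fixed $h$ lies in at most $20/\epsilon$ neighborhoods.

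Among the classes whose neighborhood contains $h$, take one of smallest scale $\sigma_0$, with representative $i_0$. Put $Z_0=Z(i_0,\sigma_0,D_{i_0})$, so $|Z_0|\le1/\epsilon$. Suppose that $f_\sigma\ge1$ of these classes have scale $\sigma$, and let
$$V_\sigma=\{a\in I:\gamma(a)>\sigma/40,\ \tilde\delta(i_0,a)\le10\sigma\}.$$

Consider one such class $(a,\sigma)$ with representative $i$. Then $\tilde\delta(i_0,i)\le6\sigma$, so $a\in V_\sigma$. Comparing both $D_i$ and $D_{i_0}$ with $D_h$ gives $D_i\le2D_{i_0}$, so $\sigma\le4D_{i_0}/\Lambda$.

By thinness, some $h'$ satisfies $\sigma/20<\tilde\delta(i,h')\le3\sigma$. Applying (G1) to $h'$ with radius $\sigma/40$ gives an element of $V_\sigma$ different from $a$. Thus $|V_\sigma|\ge\max\{2,f_\sigma\}$.

By (G2), at most one element of $V_\sigma$ has $\gamma>20\sigma$. The others number at least $f_\sigma/2$. They satisfy $\sigma/40<\gamma\le20\sigma$, and so they belong to $Z_0$. A given index satisfies these two inequalities for at most 10 dyadic values of $\sigma$. Therefore $\sum_\sigma f_\sigma\le20|Z_0|\le20/\epsilon$. □

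*Proof of Lemma 6.* Consider a live step and write $\varphi=\varphi_{s-1}$. Then $OPT\le2\epsilon^{6z}\varphi$, and $\sum_im_i\lesssim\varphi$ by (1). We have the following bounds.

- Clusters that are not far have cost $\lesssim(\Lambda\beta)^zOPT=\epsilon^{-7/2}OPT\lesssim\epsilon\varphi$.
- Points outside the cores have cost $\lesssim OPT+\beta^{-z}\sum_im_i\lesssim\epsilon\varphi$.
- Blocked clusters have load $\lesssim\epsilon^{-5}\epsilon^6\varphi=\epsilon\varphi$, by Lemma 2.
- Fragile clusters have load $\lesssim\epsilon\varphi$, by Lemma 5.
- Shadowed clusters have load at most $\sum_i\epsilon^{-2}n_i(30b_i)^z\lesssim\epsilon^{-3}OPT\lesssim\epsilon\varphi$.

The core of a far cluster is sampled with probability at most $\kappa2^zm_i/\varphi$. So the probability that (R1), (R2) or (R4) fails is $\lesssim\kappa\epsilon$.

For (R3), fix a run. Let $Y$ contain $O$, all sampled points and all evicted centers. For each $i$, also include a center nearest to $o_i$ among the initial centers that are never evicted, if there are any. Then $|Y|\le2j+2N\le4N$.

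At every step, $D_i$ is the distance from $o_i$ to some point of $Y$. Hence the current cell of every far cluster is $Y$-active. By Lemma 4, the conditional probabilities that (R1) holds and (R3) fails have sum $\lesssim\kappa\theta N\log\Lambda\lesssim\kappa\epsilon N$.

Finally, suppose all steps are live. By (2) and (5), $\sum_sT_s(g_s-\ell_s^*)\le2N$, and every term is nonnegative. A step that violates only (R5) has $\ell_s^*\le g_s/2$, so it contributes more than $1/(2\epsilon)$. There are at most $4\epsilon N$ such steps. □

### B.2 Charging the Evictions

*Proof of Lemma 7.* At most $M$ points are evicted at irregular steps. Consider a point $x_s\in Q_i$ that is inserted at a regular step $s$ and evicted at a regular step $s'\ge s$. Put
$$D=\delta(o_i,C_{s-1}),\qquad u=\delta(x_s,C_{s'}).$$
We have $u>0$, because a point at distance zero from a current center is never sampled.

**Step 1: a later sample lies close to $x_s$.** Suppose that $u\ge D/\Lambda$. Apply Lemma 1 with $S=C_{s'}$, radius $D/(10\Lambda)$ and distance $D/\Lambda$. Using (4), (R3) and $T_{s'}\ge T_s$, we get
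$$T_{s'}\ell_{s'}\gtrsim\theta\Lambda^{-z}=\epsilon^{15/4}.$$
This contradicts (6) for small $\epsilon$. Hence $u<D/\Lambda<\delta(x_s,C_{s-1})$. The center of $C_{s'}$ nearest to $x_s$ is therefore a sample $x_q$ with $s<q\le s'$.

A *witness* for $x_s$ is a regular step $q\in(s,s']$ with $\delta(x_s,x_q)\le2u$.

**Step 2: at most $M$ of these points have no witness.** Charge each such point to the step $q$ found in Step 1, which must be irregular. Suppose that points inserted at steps $s_1<s_2$ are charged to the same $q$, and index their data by 1 and 2. Since $s_2<q\le s_1'$, the point $x_{s_1}$ belongs to $C_{s_2-1}$. Thus
$$D_2\le b_{i_2}+u_2+u_1\le2D_2/\Lambda+u_1.$$
It follows that $u_2<D_2/\Lambda\le u_1$, and so $\delta(x_{s_1},x_{s_2})\le2u_1$. Then $s_2$ is a witness for $x_{s_1}$, a contradiction.

**Step 3: a point with a witness comes from a thin cluster.** Let $q$ be a witness, with $x_q\in Q_h$, and put $D'=\delta(o_h,C_{q-1})$. Since $x_s\in C_{q-1}$, we have $D'\le b_h+2u$. Since $h$ is far, this gives $D'\le3u$ and $b_h\le u/100$. Hence
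$$\tilde\delta(i,h)\le2u+2b_i+2b_h\le2.02u+2b_i.\tag{7}$$

Let $\sigma$ be the least dyadic number that is at least $\max\{u,10b_i\}$. Then $\sigma\le2D/\Lambda$. By (7), $B(h,D'/(10\Lambda))\subseteq B(i,3\sigma)$. Now (4) and (R3) at step $q$ give
$$w(i,3\sigma)\ge\frac{\theta}{T_{s'}(3u)^z}.\tag{8}$$

We claim that $i$ is thin at $\sigma$. There are two cases.

- Suppose $u\ge10b_i$. Then $\sigma/20<u/10$. Lemma 1 with radius $u/10$, together with (6), gives $w(i,\sigma/20)\lesssim\epsilon^4/(T_{s'}u^z)$. By (8), this is $\lesssim\epsilon^{11/4}w(i,3\sigma)$, which proves the claim for small $\epsilon$.
- Suppose $u<10b_i$. Then $\sigma/20<b_i$, so $w(i,\sigma/20)=n_i$. Also $D'\le30b_i$, and $\tilde\delta(i,h)\le30b_i$ by (7). Since $h$ is not shadowed at step $q$, we have $n_i\le\epsilon^2w(i,30b_i)\le\epsilon^2w(i,3\sigma)$.

Cluster $i$ is not fragile at step $s$. Therefore $|Z(i,\sigma,D)|>1/\epsilon$.

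**Step 4: these sets are pairwise disjoint.** Take two points with witnesses, inserted at steps $s_1<s_2$. Suppose that $a$ lies in both $Z(i_1,\sigma_1,D_1)$ and $Z(i_2,\sigma_2,D_2)$. Then
$$\sigma_1<40\gamma(a)\le3200D_2/\Lambda,\qquad\tilde\delta(i_1,i_2)\le800\gamma(a)\le64000D_2/\Lambda.$$
For small $\epsilon$ we have $\Lambda\ge10^6$, so $B(i_1,3\sigma_1)\subseteq B(i_2,D_2/12)$.

Moreover, $\delta(o_{i_2},x_{s_1})\le\tilde\delta(i_1,i_2)+\sigma_1/10<D_2$. So $x_{s_1}$ is absent from $C_{s_2-1}$, which means that $s_1'<s_2$. Combining (3) and (8), and using $u_1\le\sigma_1$, we obtain
$$T_{s_2}g_{s_2}\gtrsim T_{s_1'}\,w(i_1,3\sigma_1)D_2^z\gtrsim\theta(D_2/\sigma_1)^z\gtrsim\theta\Lambda^z=\epsilon^{-5/4}.$$
For small $\epsilon$ this contradicts (R5) at step $s_2$.

The sets are thus disjoint subsets of $I$, each with more than $1/\epsilon$ elements. So at most $\epsilon j$ points have a witness. The total number of evicted regular samples is at most $M+M+\epsilon j$. □

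### B.3 Proofs of the Main Theorems

*Proof of Theorem 2.* Since $N\ge t+1$, taking $A$ large makes the bound trivial unless $\epsilon$ is as small as Section 3.2 requires and $26\epsilon N\le t+1$. Assume both. Let $M'$ count the live steps that violate one of (R1)–(R4).

Suppose that $\varphi_N>R\cdot OPT$. Since $\varphi_N\le2\varphi_s$ for all $s$, every step is live. While a point of $Q_i$ is a center, cluster $i$ is not far. Hence $C_N$ contains at most one regular sample from each cluster.

If it contained one from every cluster, (1) would give $\varphi_N\lesssim OPT/\epsilon$, a contradiction. So it contains at most $j-1$ regular samples. Lemma 7 now gives
$$N-M\le(j-1)+2M+\epsilon j.$$
By Lemma 6, $M\le M'+4\epsilon N$. Therefore $t+1\le3M'+13\epsilon N$, and so $M'\ge(t+1)/6$.

Lemma 6 also provides a fixed $\mu\lesssim\kappa\epsilon N$ with $\sum_sp_s\le\mu$ along every run. Let $M'_s$ be the count up to step $s$. For $\lambda\ge1$, the process $\lambda^{M'_s}\exp(-(\lambda-1)\sum_{q\le s}p_q)$ is a supermartingale, so $E[\lambda^{M'}]\le e^{(\lambda-1)\mu}$. Taking $\lambda=m/\mu$ gives $\Pr[M'\ge m]\le(e\mu/m)^m$ for $m\ge\mu$, and this bound is trivial for $0<m<\mu$. Set $m=(t+1)/6$. □

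*Proof of Theorem 1.* LS++ is $(1,\epsilon)$-accurate for every $\epsilon>0$. Put $R_0=(AN/(t+1))^{6z}$, with $A$ from Theorem 2. For every $r\ge1$, that theorem gives
$$\Pr[\varphi_N>rR_0\,OPT]\le r^{-(t+1)/(36z)}.$$
Since $N/(t+1)\le1+j/(t+1)$, the choice $r=e^{36z}$ proves the first statement. If $t\ge72z$, the tail is at most $r^{-2}$, and integration gives $E[\varphi_N]\le2R_0\,OPT$. When $OPT=0$, letting $r\to\infty$ shows that $\varphi_N=0$ almost surely. □

## C Swaps with Lloyd Iterations

*Proof of Lemma 8.* For each $c\in C$, serve its part from a point $o\in O$ nearest to $c$. If $p\in P_i$ lies in that part, then
$$\delta(o_i,o)\le2\delta(o_i,c)\le2\big(e(p)+\delta(p,C)\big)\le2D_i+4e(p).$$
If $e(p)\le D_i/2$, this is at most $4D_i$, so $\delta(o_i,o)\le\xi_i$. Otherwise it is at most $8e(p)$. In both cases $\delta(p,o)\le9e(p)+\xi_i$. Taking $z$-th powers and summing proves the lemma. □

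*Proof of Theorem 3.* Take $j=k$ and $\beta=2$. We choose large constants $\Lambda,H,R,A$ in this order, each depending only on $z$. The costs are nonincreasing, so every term on the left of (2) is nonnegative. Let $\mathcal F$ be the event $\varphi_N>R\cdot OPT$. In this proof, *active* means $O$-active. By Lemma 3 there are $O(k)$ active cells.

**Step 1: halving steps.** Call step $s$ *halving* if $\psi(C_{s-1})\le\varphi_{s-1}/2$. We show that on $\mathcal F$ there are $O(k)$ such steps.

Fix one, and compute $D_i$ and $\xi_i$ with respect to $C_{s-1}$. For each $i$ with $\xi_i>0$, take the dyadic $\rho$ with $\rho\le\xi_i<2\rho$. If $b_i>\hat\rho$, then $n_i\xi_i^z\lesssim\Lambda^z\mathrm{opt}_i$.

Otherwise $i$ lies in a cell of scale $\rho$, and the optimal center attaining $\xi_i$ makes this cell active. Every member $h$ of the cell has $D_h\ge\xi_i/4-2\hat\rho\ge\rho/8$. By (1), its value is at most $A_1\varphi_{s-1}$ for a constant $A_1$. The clusters mapped to this cell contribute at most $2^zv$ to $\sum_in_i\xi_i^z$.

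Since $R\cdot OPT<\varphi_s\le\psi(C_{s-1})$ and $R$ is large, Lemma 8 gives
$$\sum_{\text{active cells with }v\le A_1\varphi_{s-1}}\min\{1,v/\varphi_s\}\gtrsim1.\tag{9}$$

Now fix a cell, and list the halving steps at which it appears in (9). The last contributes at most 1. The $q$-th step before the last has $\varphi_s\ge2^{q-1}v/A_1$. So the cell contributes at most $1+2A_1$ in total. Summing (9) shows that there are $O(k)$ halving steps.

**Step 2: promising steps.** On $\mathcal F$, consider a step that is not halving, and write $\varphi=\varphi_{s-1}$. By Lemma 8, $\varphi\lesssim OPT+\sum_in_i\xi_i^z$. Clusters that are not far contribute $\lesssim\Lambda^zOPT$ to this sum. Clusters with $\xi_i<D_i/\Lambda$ contribute $\lesssim\Lambda^{-z}\varphi$.

Since $\xi_i\le4D_i$, for large $\Lambda$ and $R$ the far clusters with $\xi_i\ge D_i/\Lambda$ have load at least $3c\varphi$, where $c>0$ depends only on $z$. The current cell $(a,\rho)$ of each such cluster is active, because the center attaining $\xi_i$ lies at distance between $\rho/\Lambda-\hat\rho$ and $8\rho+\hat\rho$ from $a$.

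Apply Lemma 4 with $Y=O$ and $\theta=H$. In all but $O(Hk)$ steps, those of these clusters with $T_sv<H$ have load at most $c\varphi$. By Lemma 2, the $\tfrac12$-blocked clusters have load at most $c\varphi$ when $R$ is large.

Call step $s$ *promising* if the far clusters that are not $\tfrac12$-blocked and have $T_sv\ge H$ carry load at least $c\varphi_{s-1}$. This property is determined before $x_s$ is drawn. We have shown that on $\mathcal F$ all but $O(Hk)$ steps are promising. For $N\ge Ak$ and large $A$, at least $N/2$ steps are promising.

**Step 3: successes.** A promising step *succeeds* if $x_s$ lies in the core of one of these clusters. Given the past, this has probability at least $c'=2^{-z-2}c$. By (3) and (4), a success gives
$$T_s(\varphi_{s-1}-\varphi_s)\ge T_sg_s/2\gtrsim T_sv\ge H.$$
By (2), the number of successes is $\lesssim N/H$. This is at most $c'N/4$ for large $H$.

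Thus $\mathcal F$ requires at least $N/2$ promising steps and at most $c'N/4$ successes. By comparison with a binomial variable and the Chernoff bound, $\Pr[\mathcal F]\le e^{-c'N/16}$. Taking $A\ge\max\{R,16/c'\}$ completes the proof. □
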